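# Well posedness of optimal control problems and the mixed Hessian of the value function

Claude

*Autonomous unpublished manuscript*

A free end point problem with compact control region is embedded by varying the initial state $x$ and a linear terminal cost $\xi$. The data and their state derivatives are locally Lipschitz, the dynamics have linear growth, and the velocity determines the control in a Lipschitz way. No convexity is assumed. We prove that, for almost every $(x,\xi)$, there is an optimal control with quadratic growth of the cost in $L^1$ if and only if the mixed Hessian $V_{x\xi}$ of the value function is nonsingular. For almost every $\xi$ and a random initial state with a density, the probability that such growth fails equals the mass of the singular part of the law of the optimal final state.

## Introduction

We study the problem of minimizing

$$I(u,p)=\int_0^T f[t,y(t),u(t)]\,dt+k[y(T)]-\xi'y(T) \tag{1}$$

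subject to

$$\dot y(t)=g[t,y(t),u(t)]\ \text{ a.e. in }[0,T],\qquad y(0)=x, \tag{2}$$

$$u(t)\in U\ \text{ a.e. in }[0,T]. \tag{3}$$

The state lies in $R^N$, the set $U\subset R^M$ is compact, and a prime denotes transposition. The parameter is $p=(x,\xi)\in R^{2N}$, and we refer to (1), (2), (3) as problem $(p)$. Let $X$ be the set of measurable controls obeying (3), with the norm $\|\cdot\|_1$ of $L^1$. The value function is

$$V(p)=\inf\{I(u,p):u\in X\}.$$

Following Zolezzi 1994, problem $(p)$ is *well posed* if it has a unique optimal control $u^\star$, and $u_n\to u^\star$ in $X$ whenever $p_n\to p$ and $I(u_n,p_n)-V(p_n)\to0$. Varying the initial state only, Zolezzi proved that well posedness makes $V$ differentiable. Conversely, he derived well posedness from continuous differentiability of $V$ under three further assumptions:

- the Hamiltonian has a unique maximizer along optimal trajectories;
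- the initial adjoint state determines the optimal control;
- a lower closure property holds, as it does under convexity.

These are not conditions on $V$. They rule out in advance singular arcs, branching of extremals, and nonexistence due to oscillations. The question remains whether the value function by itself can tell well posed problems from the others.

We answer this question for a quantitative form of well posedness. Call problem $(p)$ *quadratically well posed* if there are $u^\star\in X$ and $c>0$ such that

$$I(u,p)\ge I(u^\star,p)+c\,\|u-u^\star\|_1^2\quad\text{for all }u\in X. \tag{4}$$

This implies well posedness with a rate. Indeed, for all $u\in X$ and all $\tilde p$ in a bounded set,

$$\|u-u^\star\|_1\le C\left(|\tilde p-p|+[I(u,\tilde p)-V(\tilde p)]^{1/2}\right). \tag{5}$$

We assume that the data and their state derivatives are locally Lipschitz, that $g$ has linear growth, and that $g(t,x,\cdot)$ has a Lipschitz inverse; see (14) and (15). Then $V$ is twice differentiable almost everywhere. Our main result is that, *for almost every $p$*,

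$$\text{problem }(p)\text{ is quadratically well posed}\iff\det V_{x\xi}(p)\ne0. \tag{6}$$

Nothing is assumed about convexity, existence of optimal controls, or the number and type of switchings. In smooth mechanics, the condition on the right defines Jacobi's complete integrals of the Hamilton–Jacobi equation.

Statement (6) is not a genericity theorem, since the determinant may vanish on open sets. It does so in Zolezzi's example of an ill posed problem with a differentiable value function. Moreover, no local property of $V$ characterizes well posedness without a rate, even almost everywhere.

In section 1 we prove an auxiliary stability theorem for Hamiltonian inclusions.

In section 2 we prove the two implications in (6). The necessity part is a statement about every terminal cost: almost everywhere on the set where (4) holds, the map from the initial to the optimal final state has an invertible derivative. We then identify the failure of (4) with the concentration of optimal final states on null sets. We also show that, on short horizons, (4) fails only for a set of measure $O(T)$ in any bounded set of parameters.

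In section 3 we discuss related work and give examples.

Links between uniqueness and differentiability of $V$ are classical for smooth Hamiltonians; see Fleming, Rishel 1975 and Cannarsa, Sinestrari 2004. Generic well posedness under infinite–dimensional perturbations of the cost is treated in Ioffe, Zaslavski 2000, Zaslavski 2005 and Domínguez Corella, Wachsmuth 2023.

## 1. Abstract results

In this section $J\ne0$ is a skew–symmetric $d\times d$ matrix, and $H:[0,T]\times R^d\to R$ is measurable in $t$. We assume that every ball admits a constant $\Lambda$ such that, for all $t$, the function $H(t,\cdot)$ is $\Lambda$–Lipschitz and $H(t,z)+\Lambda|z|^2/2$ is convex on that ball.

We write $\partial H$ for the subdifferential in $z$, and $\partial H(t,A)$ for the union of its values on $A$. Open balls are denoted by $B_r(z)$ and Lebesgue measure by $\mathcal L$. We put $\|z\|_{1,1}=|z(0)|+\|\dot z\|_1$.

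A *solution* is an absolutely continuous curve $\gamma$ such that

$$\dot\gamma(t)\in J\,\partial H[t,\gamma(t)]\ \text{ a.e. in }[0,T]. \tag{7}$$

It is *stable*, with constants $C,\rho>0$, if $\|\zeta-\gamma\|_{1,1}\le C\delta$ whenever $\zeta$ is absolutely continuous, $e\in L^\infty$,

$$\dot\zeta(t)\in J\,\partial H[t,\zeta(t)+e(t)]\ \text{ a.e.}, \tag{8}$$

and $\delta=|\zeta(0)-\gamma(0)|+\|e\|_\infty\le\rho$. In particular, a stable solution is the only solution with its initial point.

THEOREM 1 *There is a null set $\Sigma\subset R^d$ such that every solution $\gamma$ with $\gamma(0)\notin\Sigma$ is stable.*

The proof needs some preparation. For a closed interval $\Delta\subset[0,T]$ put

$$\omega(\gamma,\Delta,r)=\|J\|\int_\Delta\operatorname{diam}\partial H[t,B_r(\gamma(t))]\,dt .$$

Suppose that $\omega(\gamma,\Delta,r)\le r/4$, that $\zeta$ obeys (8), and that $|\zeta(s)-\gamma(s)|+\|e\|_\infty\le r/2$ for some $s\in\Delta$. Then

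$$\int_\Delta|\dot\zeta-\dot\gamma|\,dt\le\omega(\gamma,\Delta,r). \tag{9}$$

Indeed, this bound holds on the largest subinterval around $s$ where $|\zeta-\gamma|+\|e\|_\infty<r$. On that subinterval the last quantity is therefore at most $3r/4$, so the subinterval is all of $\Delta$.

An invertible linear change $z=Lw$ turns (7) into an inclusion of the same type, with Hamiltonian $H(t,Lw)$ and matrix $J_L=L^{-1}J(L^{-1})'$. We call $\gamma$ *regular at $t$* if, after some such change, $t$ has a neighborhood $\Delta$ in $[0,T]$ with

$$\omega(\gamma,\Delta,r)\le r/4\quad\text{for all small }r>0.$$

If $\gamma$ is regular at every $t$, we call it *regular*. Regular solutions are stable: cover $[0,T]$ by finitely many such intervals and apply (9) on each in turn.

Call $H$ *truncated* if $H(t,\cdot)$ vanishes outside a ball independent of $t$. For truncated $H$ we use two facts.

First, there is a Borel measure $\eta$ on the space of solutions, with the uniform topology, such that

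$$\eta\{\gamma:\gamma(t)\in A\}=\mathcal L(A)\quad\text{for all }t\text{ and all Borel sets }A. \tag{10}$$

To construct it, mollify $H$ in $z$. The resulting vector fields are divergence free and equi–bounded, and they vanish outside a closed ball $B$. Their flows carry Lebesgue measure on $B$ to measures on a compact set of Lipschitz curves, obeying (10) for $A\subset B$. Take a weak limit and add the constant curves outside $B$. Every curve in the support of the limit is a uniform limit of trajectories of the mollified fields. It solves (7) because $\partial H(t,\cdot)$ is upper semicontinuous with compact convex values. We denote the corresponding outer measure by $\eta^*$.

Second, the distributional Hessian $M_t$ of $H(t,\cdot)$ is a matrix measure bounded below by $-\Lambda\,\mathrm{Id}\,\mathcal L$. Its trace has integral zero, so its mass is bounded uniformly in $t$. For $K\ge0$ put

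$$m^K_t=(\operatorname{tr}M_t-K\mathcal L)^+,\qquad m^K=dt\otimes m_t^K .$$

Then

$$\operatorname{diam}\partial H[t,B_r(z)]\le K_1r+c_d\,r^{1-d}\,m_t^K(B_{2r}(z)), \tag{11}$$

where $K_1$ depends only on $K,\Lambda,d$.

This follows from a known estimate for monotone maps (see Alberti, Ambrosio 1999), whose proof we recall. Let $\varphi$ be convex on $R^d$, and let $a$ be the mean of $\nabla\varphi$ on $B_2(0)$. Take $w\in B_1(0)$ and $v\in\partial\varphi(w)$ with $v\ne a$. By monotonicity, $|\nabla\varphi-a|\ge|v-a|/3$ a.e. on the ball of radius $1/4$ centered at $w+(v-a)/(2|v-a|)$. Poincaré's inequality now gives

$$|v-a|\le C\int_{B_2(0)}|\nabla\varphi-a|\,dz\le C\,(\operatorname{tr}D^2\varphi)(B_2(0)).$$

Rescaling and taking $\varphi=H(t,\cdot)+\Lambda|\cdot|^2/2$ yields (11).

LEMMA 2 *Let $H$ be truncated, $0<\varepsilon\le1/4$ and $K\ge0$. Let $\Delta$ be a closed interval of positive length $|\Delta|$ with $\|J\|K_1|\Delta|\le\varepsilon/2$. Put*

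$$\kappa=\frac{\varepsilon}{2c_d\|J\|},\qquad r_\Delta=\left[\frac{m^K(\Delta\times R^d)}{\kappa}\right]^{1/d},$$

$$S(\gamma,r)=\{(t,z):t\in\Delta,\ |z-\gamma(t)|<2r\}.$$

*Let $F$ be a set of solutions, each having $\omega(\gamma,\Delta,r)>\varepsilon r$ for some $r>0$. If a Borel set $O$ contains $S(\gamma,r_\Delta)$ for every $\gamma\in F$, then*

$$\eta^*(F)\le C_d\,\varepsilon^{-1}\|J\|\;m^K\big(O\cap(\Delta\times R^d)\big).$$

PROOF. Call $r$ *heavy* for $\gamma$ if $m^K(S(\gamma,r))>\kappa r^d$. Heavy radii are smaller than $r_\Delta$. If $r$ is not heavy, then (11) gives $\omega(\gamma,\Delta,r)\le\varepsilon r$. Hence every $\gamma\in F$ has heavy radii. Choose one, $r(\gamma)$, larger than half their supremum.

Go through the classes $2^{-j-1}r_\Delta<r(\gamma)\le2^{-j}r_\Delta$ for $j=0,1,\dots$. In each class select a maximal family of curves whose tubes $S(\gamma,r(\gamma))$ are disjoint from each other and from those already selected. The tubes are relatively open, so we obtain countably many curves $\gamma_i$, with radii $r_i$.

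The tube of any $\gamma\in F$ meets the tube of some $\gamma_i$ with $r(\gamma)\le2r_i$. Thus $|\gamma(s)-\gamma_i(s)|<6r_i$ for some $s\in\Delta$. The radius $12r_i$ is not heavy for $\gamma_i$, so (9) gives $|\gamma-\gamma_i|<9r_i$ throughout $\Delta$. Applying (10) at one fixed time in $\Delta$, we get

$$\eta^*(F)\le\sum_i\mathcal L(B_{9r_i}(0))\le C_d\,\kappa^{-1}\sum_i m^K(S(\gamma_i,r_i)).$$

The selected tubes are disjoint subsets of $O\cap(\Delta\times R^d)$, and the conclusion follows. ■

PROOF OF THEOREM 1. It suffices to show, for truncated $H$, that $\eta$–almost every solution is regular. Indeed, the regular solutions then contain a $\sigma$–compact set of full measure. By (10), almost every point is the initial point of a regular solution, and hence of no other solution. For general $H$, apply this to $\chi_n(z)[H(t,z)-H(t,0)]$, where $\chi_n\ge0$ is a smooth cutoff equal to $1$ on $B_n(0)$. Regularity depends only on $\partial H$ near the curve, so we may take for $\Sigma$ the union of the resulting null sets.

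Let $H$ be truncated. By Alberti 1993, the singular part of the derivative of a $BV$ map has a density of rank one with respect to its total variation. Apply this to $\nabla H(t,\cdot)$ for each $t$. The singular part of $dt\otimes M_t$ is also symmetric and positive semidefinite. It therefore has the form $\nu\nu'\sigma$, where $\sigma$ is a finite positive measure and $\nu$ is a Borel field of unit vectors. Moreover $m^K$ decreases to $\sigma$ as $K\to\infty$.

For $E\subset[0,T]\times R^d$, let $F(E)$ be the set of solutions $\gamma$ which fail to be regular at some $t$ with $(t,\gamma(t))\in E$. We claim that, for relatively open $O$,

$$\eta^*(F(O))\le C_d\|J\|\,\sigma(O). \tag{12}$$

Let $O_\rho$ consist of the points at distance greater than $\rho$ from the relative complement of $O$. Fix $\rho>0$ and $K$. Cover $[0,T]$ by closed intervals $\Delta_j$, so that every time belongs to at most two of them and has one of them as a neighborhood. Assign each $\gamma\in F(O_\rho)$ to an interval which is a neighborhood of one of its irregular times $t$ with $(t,\gamma(t))\in O_\rho$.

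Solutions are equi–Lipschitz, and $r_\Delta\to0$ as $|\Delta|\to0$. So, if the intervals are short enough, lemma 2 applies to each class with $\varepsilon=1/4$ and the set $O$. Summing over $j$ gives

$$\eta^*(F(O_\rho))\le C_d\|J\|\,m^K(O).$$

Let $K\to\infty$ and then $\rho\to0$. Since $\eta^*$ is continuous along increasing sequences of sets, (12) follows.

Now apply (12) after the change $z=Lw$. The measure in (10) and the Hessian measure both acquire the factor $|\det L|^{-1}$, which cancels. We obtain

$$\eta^*(F(E))\le C_d\|J_L\|\int_E|L'\nu|^2\,d\sigma \tag{13}$$

for open $E$, and then for Borel $E$ by outer regularity.

Given $0<\delta<1$, split $[0,T]\times R^d$ into finitely many Borel sets $E_j$, on each of which $|\nu-a_j|\le\delta$ for a unit vector $a_j$. On $E_j$ use $L=\mathrm{Id}-(1-\delta)a_ja_j'$. Then $|L'\nu|\le2\delta$ on $E_j$. Since $a_j'Ja_j=0$,

$$J_L=J+(\delta^{-1}-1)(a_ja_j'J+Ja_ja_j'),\qquad\|J_L\|\le2\|J\|/\delta .$$

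Summing (13) over $j$, the irregular solutions have outer measure at most $8C_d\|J\|\,\delta\,\sigma([0,T]\times R^d)$. Let $\delta\to0$. ■

## 2. Optimal control

We return to problem (1), (2), (3). The following conditions are in force throughout this section:

$$\begin{aligned}&U\text{ is nonempty and compact; }f,g\text{ are measurable in }t\text{ and differentiable in }x;\\&f,g,f_x,g_x\text{ are bounded and Lipschitz in }(x,u)\text{ on bounded sets, uniformly in }t;\\&|g(t,x,u)|\le C(1+|x|);\quad k\text{ has a locally Lipschitz gradient.}\end{aligned} \tag{14}$$

Where stated, we also assume that every bounded set of states admits $\beta>0$ with

$$|g(t,x,u)-g(t,x,\tilde u)|\ge\beta|u-\tilde u|\quad\text{for all }t\text{ and all }u,\tilde u\in U. \tag{15}$$

For instance, (15) holds for $g=A(x)+B(x)u$ when $B(x)$ is one–to–one for every $x$, whatever the set $U$.

Write $z=(y,q)\in R^{2N}$ and

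$$h(t,z,u)=q'g(t,y,u)-f(t,y,u),\qquad H(t,z)=\max_{u\in U}h(t,z,u),\qquad J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}.$$

Then $H$ fulfils the assumptions of section 1, and $h_z(t,z,u)\in\partial H(t,z)$ whenever $u$ attains the maximum.

We use relaxed controls $\mu=(\mu_t)$, that is, measurable families of probability measures on $U$ (see Warga 1972). They form a compact metrizable space in which $X$ is dense. Functions of $u$ are extended to them by integration, and $V(p)=\min_\mu I(\mu,p)$.

The state and the adjoint state of $\mu$ form the solution $z(\mu,p)$ of

$$\dot z=Jh_z(t,z,\mu),\qquad b(z)=p,\qquad\text{where }\ b(z)=\big(y(0),\ q(T)+\nabla k[y(T)]\big).$$

This solution depends continuously on $(\mu,p)$ in the uniform norm. If $\mu$ is optimal, we call $z(\mu,p)$ an *optimal extremal*. By the maximum principle, optimal extremals solve (7).

The usual adjoint computation gives

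$$\nabla_pI(\mu,p)=-(q(0),y(T)). \tag{16}$$

By Gronwall's lemma, this gradient is Lipschitz in $p$ on bounded sets, uniformly in $\mu$. For $u,\tilde u\in X$ and bounded parameters we also have

$$\|z(u,p)-z(\tilde u,\tilde p)\|_{1,1}\le C\big(\|u-\tilde u\|_1+|p-\tilde p|\big). \tag{17}$$

If (4) holds, then (16) and (17), applied to $I(u,\cdot)-I(u^\star,\cdot)$, give

$$c\|u-u^\star\|_1^2\le I(u,\tilde p)-V(\tilde p)+C|\tilde p-p|\,\|u-u^\star\|_1 .$$

This proves (5), with a constant depending only on $c$, the data and a bound for the parameters. It follows that the set of $p$ at which (4) holds with a given $c$ is closed, and that $u^\star$ is a locally Lipschitz function of $p$ on that set.

The function $V$ is locally semiconcave. For optimal $\mu$, the vector (16) belongs to the superdifferential $\partial^+V(p)$. By Alexandrov's theorem in the form of Mignot 1976, there is a set $D$ of full measure such that $V$ is differentiable at every $p\in D$ and, for a symmetric matrix $D^2V(p)$,

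$$\sup\big\{|a-\nabla V(p)-D^2V(p)(\tilde p-p)|:a\in\partial^+V(\tilde p)\big\}=o(|\tilde p-p|). \tag{18}$$

The mixed Hessian $V_{x\xi}$ is the off–diagonal block of this matrix.

For $p\in D$, every optimal extremal starts at

$$\Theta(p)=(x,-V_x(p)).$$

By (18), $\Theta$ is differentiable relative to $D$, and $|\det D\Theta|=|\det V_{x\xi}|$.

Finally, for any subset $A$ of a Euclidean space and almost every $a\in A$,

$$\operatorname{dist}(\tilde a,A)=o(|\tilde a-a|)\quad\text{as }\tilde a\to a. \tag{19}$$

This follows from the density theorem applied to the closure of $A$.

THEOREM 3 *Assume (14) and (15). Then problem $(p)$ is quadratically well posed for almost every $p$ such that $\det V_{x\xi}(p)\ne0$.*

PROOF. Let $A=\{p\in D:\det V_{x\xi}(p)\ne0\}$. This is a countable union of sets on each of which $\Theta$ has a Lipschitz inverse. Hence $A\cap\Theta^{-1}(\Sigma)$ is null, where $\Sigma$ is given by theorem 1. At all other points of $A$ there is exactly one optimal extremal $z_p=(y_p,q_p)$, and it is stable.

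Let $A_n$ be the set of these points at which the stability constants can be taken to be $n$ and $1/n$. It suffices to prove (4) at a point $p\in A_n$ where (19) holds for $A_n$.

*Step 1: perturbed problems.* For $e\in L^\infty([0,T];R^N)$, let $\mu_e$ be any relaxed minimizer of

$$I(\mu,p)-\int_0^Te'\dot y\,dt .$$

The running cost is $f-e'g$, so the Hamiltonian is $h(t,z+(0,e),u)$. By the maximum principle, the corresponding extremal $\zeta_e$ obeys (8) with the perturbation $(0,e)$, and $b(\zeta_e)=p$. We claim that, for small $\|e\|_\infty$,

$$\|\zeta_e-z_p\|_{1,1}\le C\|e\|_\infty . \tag{20}$$

Otherwise there are $e_j\to0$ in $L^\infty$, with minimizers $\mu_j$ and extremals $\zeta_j$, such that $\|\zeta_j-z_p\|_{1,1}>j\|e_j\|_\infty$. Every cluster point of $\mu_j$ is optimal for problem $(p)$, and $\zeta_j-z(\mu_j,p)\to0$ uniformly. Hence $\zeta_j\to z_p$ uniformly.

Put $r_j=|\zeta_j(0)-z_p(0)|$. By (19) we can choose $p_j\in A_n$ with

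$$p_j=p+D\Theta(p)^{-1}[\zeta_j(0)-z_p(0)]+o(r_j),$$

taking $p_j=p$ if $r_j=0$. Then $r_j\le C|p_j-p|$ and $z_{p_j}(0)=\Theta(p_j)=\zeta_j(0)+o(r_j)$. Stability of $z_{p_j}$ gives

$$\|\zeta_j-z_{p_j}\|_{1,1}\le n\|e_j\|_\infty+o(r_j).$$

Since $b$ is locally Lipschitz,

$$r_j\le C|p_j-p|=C|b(z_{p_j})-b(\zeta_j)|\le C\|e_j\|_\infty+o(r_j).$$

Thus $r_j\le C\|e_j\|_\infty$ for large $j$. Stability of $z_p$ now contradicts the choice of $e_j$, and (20) is proved.

*Step 2: growth.* Let $u\in X$ have state $y$, and put $\ell(u)=\|\dot y-\dot y_p\|_1$. Let $y_e$ be the state of $\mu_e$. By minimality and (20),

$$I(u,p)-\int_0^Te'(\dot y-\dot y_p)\,dt\ \ge\ I(\mu_e,p)-\int_0^Te'(\dot y_e-\dot y_p)\,dt\ \ge\ V(p)-C\|e\|_\infty^2 .$$

Choose $e(t)$ in the direction of $\dot y(t)-\dot y_p(t)$, with length $\theta\,\ell(u)$. Since $\ell$ is bounded on $X$, a single small $\theta>0$ works for all $u$ and gives

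$$I(u,p)-V(p)\ge\frac\theta2\,\ell(u)^2. \tag{21}$$

By (15), for $u,\tilde u\in X$,

$$\beta\|u-\tilde u\|_1\le\|g(\cdot,y_p,u)-g(\cdot,y_p,\tilde u)\|_1\le C[\ell(u)+\ell(\tilde u)].$$

So every minimizing sequence is a Cauchy sequence in $X$. The limit $u^\star$ of one such sequence is optimal, and $\ell(u^\star)=0$. Taking $\tilde u=u^\star$ and using (21), we obtain (4). ■

The next theorem holds for every terminal cost and does not need (15). For fixed $\xi$, let $Y(x)$ be the final state of an arbitrarily chosen optimal relaxed trajectory of problem $(x,\xi)$.

THEOREM 4 *Assume (14) and fix any $\xi$. For almost every $x$ such that problem $(x,\xi)$ is quadratically well posed, $Y$ is differentiable at $x$ and $DY(x)$ is invertible.*

PROOF. Fix $c>0$ and a closed ball. Let $G$ be the set of $x$ in that ball at which (4) holds with this $c$. It suffices to consider almost every $x\in G$.

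*Step 1: linearization.* By (5) and (17), the optimal control $u_x\in L^1$ and its extremal $z_x\in W^{1,1}$ are Lipschitz functions of $x\in G$. Approximating relaxed controls by ordinary ones, we also get $|Y(\tilde x)-Y(x)|\le C|\tilde x-x|$ for $x\in G$ and all nearby $\tilde x$. By Stepanov's theorem (Federer 1969, 3.1.9), $Y$ is differentiable almost everywhere on $G$.

Regard $\Phi(x)=\dot z_x\,dt$ as an element of the space of $R^{2N}$–valued measures on $[0,T]$, with the total variation norm. This space is the dual of a separable Banach space. We use two known results.

- A Lipschitz map from a subset of $R^N$ into a Banach space has a Lipschitz extension to $R^N$ (Johnson, Lindenstrauss, Schechtman 1986).
- Let $\Phi$ be a Lipschitz map from $R^N$ into the dual of a separable Banach space. At almost every $x$ and for every $\theta$, the quotient $[\Phi(x+s\theta)-\Phi(x)]/s$ has a weak$^*$ limit as $s\to0$, and its norm converges to the norm of that limit (Ambrosio, Kirchheim 2000, theorem 3.5).

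Fix $x\in G$ where the second statement holds for the extended $\Phi$, where $Y$ is differentiable, and where (19) holds for $G$. Write $u^\star=u_x$, $z^\star=(y^\star,q^\star)=z_x$ and $p=(x,\xi)$. Suppose that $DY(x)\theta=0$ for some $\theta\ne0$.

For small $s$ of either sign, choose $x_s=x+s\theta+o(s)$ in $G$. Put $u_s=u_{x_s}$ and $Z_s=z_{x_s}-z^\star$. The terminal condition on the adjoint state gives

$$\|Z_s\|_{1,1}\le C|s|,\qquad Z_s(T)=o(s). \tag{22}$$

Let $\lambda$ be the weak$^*$ limit of $\dot Z_s\,dt/s$, and let $m=|\lambda|$. We have $\lambda\ne0$, because $|Z_s(0)|\ge|x_s-x|$ while $Z_s(T)=o(s)$. Convergence of the norms implies that $|\dot Z_s|\,dt/|s|\to m$ weakly$^*$. Hence

$$\int_\Delta\dot Z_s\,dt=s\lambda(\Delta)+o(s),\qquad\int_\Delta|\dot Z_s|\,dt=|s|\,m(\Delta)+o(s) \tag{23}$$

for every interval $\Delta$ whose boundary relative to $[0,T]$ is $m$–null.

We shall contradict (4) by mixing the controls $u_s$ and $u_{-s}$. Their effects on the state cancel, while their distances from $u^\star$ add up.

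*Step 2: the cost of a variation.* For a relaxed control $\mu$ define

$$E_\mu=h(t,z^\star,u^\star)-h(t,z^\star,\mu)\ge0,\qquad v_\mu=J[h_z(t,z^\star,\mu)-h_z(t,z^\star,u^\star)],$$

$$w_\mu(t)=\int_0^tv_\mu\,d\tau,\qquad\varrho(\mu)=\int_0^T\!\!\int_U|u-u^\star(t)|\,\mu_t(du)\,dt .$$

All four quantities are affine in $\mu$. Superscripts $(1)$ and $(2)$ will denote the two $R^N$ components of a vector in $R^{2N}$.

Let $y^\star+\bar y$ be the state of $\mu$ starting at $x$. Insert $f=q^{\star\prime}g-h$ in (1), integrate by parts, and expand in the state variable. This gives

$$I(\mu,p)-V(p)=\int_0^T\big[E_\mu+v_\mu^{(2)\prime}\,\bar y\big]dt+O\Big(\int_0^T|\bar y|^2dt+|\bar y(T)|^2\Big).$$

By Gronwall's lemma, $\|\bar y-w^{(1)}_\mu\|_\infty\le C\|w_\mu\|_1$. Also $\|w_\mu\|_\infty\le\|v_\mu\|_1$. Since (4) extends to relaxed controls by density, we obtain

$$c\,\varrho(\mu)^2\le\int_0^T\big[E_\mu+v_\mu^{(2)\prime}w_\mu^{(1)}\big]dt+C\big(\|v_\mu\|_1\|w_\mu\|_1+|w_\mu(T)|^2\big). \tag{24}$$

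Write $E_s$ and $v_s$ for the quantities belonging to the control $u_s$. Almost everywhere in $t$,

$$|v_s|\le C|u_s-u^\star|,\qquad|v_s-\dot Z_s|\le C|Z_s|,\qquad0\le E_s\le\dot Z_s'JZ_s+C|Z_s|^2. \tag{25}$$

The first two bounds follow from (14). The third follows from the second and from the maximum principle for $u_s$, which gives

$$0\le h(t,z^\star+Z_s,u_s)-h(t,z^\star+Z_s,u^\star)=-E_s+v_s'JZ_s+O(|Z_s|^2).$$

Let $\bar t$ be the largest point of the support of $m$. From now on $s\downarrow0$.

*Step 3: the case $m(\{\bar t\})>0$.* Rescale $\theta$ so that $a=\lambda(\{\bar t\})$ is a unit vector. By (23) and a diagonal choice, there are $t_s\le\bar t$ with $t_s\to\bar t$ such that, on $\Delta_s=[t_s,T]$,

$$\int_{\Delta_s}\dot Z_{\pm s}\,dt=\pm sa+o(s),\qquad\int_{\Delta_s}|\dot Z_{\pm s}|\,dt=s+o(s). \tag{26}$$

If $\bar t=0$, we take $t_s=0$. For each fixed $t>\bar t$ we have $\int_t^T|\dot Z_{\pm s}|\,d\tau=o(s)$. By (22) and dominated convergence,

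$$\int_{\Delta_s}|Z_{\pm s}|\,dt=o(s). \tag{27}$$

Put $\alpha_\pm=\pm|\dot Z_{\pm s}|$. Every vector $v$ satisfies $\big|v-|v|a\big|^2=2|v|(|v|-a'v)$. Thus (26) and the Cauchy–Schwarz inequality give

$$\int_{\Delta_s}|\dot Z_{\pm s}-\alpha_\pm a|\,dt=o(s). \tag{28}$$

By (22), on $\Delta_s$ the curves $Z_{\pm s}$ stay within $o(s)$ of the line spanned by $a$. Since $a'Ja=0$, formulas (25), (27) and (28) yield

$$\int_{\Delta_s}E_{\pm s}\,dt=o(s^2).$$

Let $\mu$ give mass $1/2$ to each of $u_s(t)$ and $u_{-s}(t)$ on $\Delta_s$, and let it equal $u^\star$ elsewhere. Then $\int_0^T E_\mu\,dt=o(s^2)$. Put $\alpha=(\alpha_++\alpha_-)/2$ on $\Delta_s$ and $\alpha=0$ elsewhere, and let $\psi(t)=\int_0^t\alpha\,d\tau$. By (25)–(28),

$$\|\alpha\|_1=O(s),\qquad\psi(T)=o(s),\qquad\|v_\mu-\alpha a\|_1=o(s),\qquad\|w_\mu-\psi a\|_\infty=o(s).$$

Therefore $w_\mu(T)=o(s)$ and

$$\int_0^Tv_\mu^{(2)\prime}w_\mu^{(1)}\,dt=\tfrac12\,a^{(2)\prime}a^{(1)}\,\psi(T)^2+o(s^2)=o(s^2).$$

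Moreover $\psi/s$ is bounded, vanishes before $t_s$, and tends to $0$ at each $t>\bar t$. Hence $\|w_\mu\|_1=o(s)$.

Thus the right side of (24) is $o(s^2)$. On the other hand, by (25), (26) and (27),

$$C\varrho(\mu)\ge\int_{\Delta_s}(|v_s|+|v_{-s}|)\,dt=2s+o(s).$$

This contradicts (24).

*Step 4: the case $m(\{\bar t\})=0$.* Now $\bar t>0$. The quantity $m([t,T])$ is positive for $t<\bar t$ and tends to $0$ as $t\uparrow\bar t$. Given $n$, choose $0<t_1<\dots<t_{n+1}<\bar t$, none of them an atom of $m$, such that the numbers $m_j=m([t_j,T])$ obey $m_{j+1}\le m_j/2$.

Put $\Delta_j=[t_j,t_{j+1})$ and $s_j=s/m_j$ for $j=1,\dots,n$. As $s\to0$ with $n$ fixed, (22) and (23) give

$$\sup_{\Delta_j}|Z_{\pm s_j}|\le s+o(s),\qquad\frac s2-o(s)\le\int_{\Delta_j}|\dot Z_{\pm s_j}|\,dt\le s+o(s), \tag{29}$$

$$\int_{\Delta_j}(\dot Z_{s_j}+\dot Z_{-s_j})\,dt=o(s). \tag{30}$$

Let $\mu$ give mass $1/2$ to each of $u_{s_j}(t)$ and $u_{-s_j}(t)$ on $\Delta_j$, and let it equal $u^\star$ outside these intervals. In what follows the constants do not depend on $n$, provided $s$ is small enough in terms of $n$. By (25) and (29),

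$$\|v_\mu\|_1\le Cns,\qquad\int_0^TE_\mu\,dt\le Cns^2,\qquad C\varrho(\mu)\ge(n-C)s .$$

On $\Delta_j$, the function $v_\mu$ differs from $(\dot Z_{s_j}+\dot Z_{-s_j})/2$ by at most $Cs$. When we integrate the latter functions up to any given time, the complete intervals contribute $o(s)$ by (30). The incomplete interval contributes at most $s+o(s)$ by (29). Hence $\|w_\mu\|_\infty\le Cs$.

For large $n$, inequality (24) now gives $(n-C)^2\le Cn$, which is false.

Both cases are impossible, so $DY(x)$ is invertible. ■

Combining theorems 3 and 4 we obtain the main result.

THEOREM 5 *Assume (14) and (15).*

*(a) For almost every $p$, problem $(p)$ is quadratically well posed if and only if $\det V_{x\xi}(p)\ne0$.*

*(b) For almost every $\xi$ the following holds. Let $\pi$ be any absolutely continuous probability measure on $R^N$, and let $\pi_T$ be its image under $Y$. Then the singular part of $\pi_T$ with respect to Lebesgue measure has total mass*

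$$\pi\{x:\text{problem }(x,\xi)\text{ is not quadratically well posed}\}.$$

PROOF. If $(x,\xi)\in D$, then (16) and (18) show that $Y$ is differentiable at $x$, with $DY(x)=-V_{\xi x}(x,\xi)$.

The quadratically well posed parameters form a countable union of closed sets. Those which lie in $D$ and have $\det V_{x\xi}=0$ therefore form a measurable set. By theorem 4, its section at every $\xi$ is null. Fubini's theorem and theorem 3 give (a).

For almost every $\xi$, almost every $x$ satisfies both $(x,\xi)\in D$ and the equivalence in (a). Split these $x$ according to whether $DY(x)$ is invertible. The first part is a countable union of sets on which $Y$ has a Lipschitz inverse, so it contributes an absolutely continuous measure to $\pi_T$. The second part is a countable union of sets on which $Y$ is Lipschitz with zero Jacobian, so its image is null by the area formula. This proves (b). ■

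The next proposition shows that the well posed alternative prevails on short horizons.

PROPOSITION 6 *Assume (14) and (15) on $[0,T_0]$, and let $P\subset R^{2N}$ be a ball. There is $C$ such that, for every horizon $T\le T_0$, the parameters $p\in P$ whose problem is not quadratically well posed form a set of measure at most $CT$.*

PROOF. We may assume that $P$ is open and $T$ is small. All curves $z(\mu,p)$ with $p\in P$ stay in a ball independent of $T$. Outside a larger ball, truncate $H$ and modify $k$ so that $\nabla k$ has a global Lipschitz constant $l$.

Apply lemma 2 with $K=0$, $\Delta=[0,T]$ and $\varepsilon=1/(4+4l)$. Since $m^0([0,T]\times R^{2N})\le CT$, we obtain a $\sigma$–compact set $\Gamma$ with $\mathcal L(R^{2N}\setminus\Gamma)\le CT$ and the following property. Each point of $\Gamma$ is the initial point of a solution $\gamma$ with $\omega(\gamma,[0,T],r)\le\varepsilon r$ for all $r$. By (9), every solution $\zeta$ then obeys

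$$\|\dot\zeta-\dot\gamma\|_1\le2\varepsilon\,|\zeta(0)-\gamma(0)|. \tag{31}$$

Fix $x$, let $\Gamma_x$ be the section of $\Gamma$ at $x$, and let $b_2$ be the second component of $b$. If $\gamma(0)=(x,q_0)\in\Gamma$ and $\zeta(0)=(x,\tilde q_0)$, then (31) gives

$$|b_2(\zeta)-b_2(\gamma)-(\tilde q_0-q_0)|\le\tfrac12|\tilde q_0-q_0|. \tag{32}$$

By Kirszbraun's theorem, the map $q_0\mapsto b_2(\gamma)$ extends from $\Gamma_x$ to $R^N$ as the identity plus a $\frac12$–Lipschitz map. The extension is onto and $\frac32$–Lipschitz. So the values $\xi$ not attained on $\Gamma_x$ have outer measure at most $(3/2)^N\mathcal L(R^N\setminus\Gamma_x)$.

Suppose that $p=(x,\xi)\in P\cap D$ and that $\xi$ is attained by $\gamma$. By (32) and (31), every optimal extremal of problem $(p)$ equals $\gamma$. Applying (31) to an optimal extremal of a nearby $\tilde p\in D$, we get

$$|\tilde p-p|\le C|\Theta(\tilde p)-\Theta(p)|.$$

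Hence $\det V_{x\xi}(p)\ne0$. By Fubini's theorem, the determinant vanishes on a subset of $P$ of measure at most $CT$. Theorem 3 completes the proof. ■

## 3. Remarks and examples

### 3.1. A comparison with earlier results

Condition (14) is essentially the smoothness required in conditions (12) and (25) of Zolezzi 1994. Theorem 3 replaces the three side conditions of that paper by a determinant and obtains the rate (5). Theorem 4 shows that the determinant condition is also necessary for (4). The price is the second parameter $\xi$, assumption (15), and an exceptional null set. We assert nothing at a prescribed parameter, and we do not treat terminal or state constraints.

The generic uniqueness results of Bressan, Mazzola, Nguyen 2025 concern smooth Hamiltonian systems, where extremals cannot merge. Ioffe, Zaslavski 2000 and Zaslavski 2005 obtain generic well posedness by varying the integrand. For affine problems, Domínguez Corella, Wachsmuth 2023 characterize Tikhonov well posedness by the existence of a bang–bang strict minimizer, and obtain it generically under linear perturbations in $L^\infty$. Those perturbations act on the control at every time and remove singular arcs. Ours are finite–dimensional and may leave singular arcs in place, so the task is to recognize the well posed parameters.

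Quadratic growth for almost every linear perturbation is known in finite–dimensional convex optimization (Drusvyatskiy, Lewis 2011). Applied to $\xi$, that type of argument controls only the final state. The duality used in step 2 of theorem 3 is of the same standard kind.

Second order conditions along a given extremal, such as those of Agrachev, Stefani, Zezza 2002, Osmolovskii, Maurer 2012 and Agrachev, Motta 2026, start from a piecewise regular control. Criterion (6) concerns global minimizers and presupposes no such structure.

Concerning the auxiliary theorem 1, the field $J\nabla H$ is locally of bounded variation. Ambrosio 2004 gives uniqueness of its regular Lagrangian flow. This is weaker than uniqueness of trajectories from almost every point, which we need because an optimal extremal is not known in advance to belong to that flow. The stronger property holds for continuous $W^{1,r}$ fields with bounded divergence and $r>d$ (Caravenna, Crippa 2021), and it can fail for Hamiltonian Sobolev fields (Giri, Sorella 2021).

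Two ideas in section 1 are borrowed. The anisotropic rescaling combined with Alberti's theorem comes from Ambrosio 2004, following Bouchut 2001. Covering by tubes around trajectories of an incompressible flow appears in Yang 2020.

### 3.2. Other embeddings

*Dynamic programming.* Theorem 5 applies on each interval $[t,T]$. Thus, for every initial time and almost every $(x,\xi)$, quadratic well posedness holds exactly where $V(t,x,\xi)$ satisfies Jacobi's condition.

*Perturbations of the dynamics.* Add a forcing term $\phi\in L^1$ to the right side of (2). The derivative of the cost with respect to $\phi$ is $-q(\cdot)$, which is a Lipschitz function of $u\in X$ with values in $L^\infty$. So the proof of (5) applies with $\|\phi\|_1$ in place of $|\tilde p-p|$. Every problem covered by theorem 3 is therefore well posed for this embedding too.

### 3.3. Examples

In all the examples $M=N=1$, $g=u$, $k=0$ and $U=[-1,1]$.

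(a) Let $f=y^2$ and $T=1$. This is example (c) of Zolezzi 1994. It is ill posed at $p=0$, although $V(x,0)=|x|^3/3$ is twice continuously differentiable near $0$.

For $|x|+|\xi|^{1/2}<1$, the optimal state goes to $0$ at unit speed, rests there, and leaves at time $1-|\xi|^{1/2}$. Optimality follows from the maximum principle and convexity. Hence

$$V(x,\xi)=\tfrac13|x|^3-\tfrac23|\xi|^{3/2},\qquad V_{x\xi}=0 .$$

So the mixed Hessian detects the singular arc. For $x>1$ and $\xi<0$, the optimal control is $u=-1$ and $V_{x\xi}=-1$. Both alternatives in (6) thus occur on open sets. If $U$ is replaced by $\{-1,1\}$, then $V$ is unchanged, and no optimal control exists in the first region.

(b) Well posedness without a rate is not a local property of $V$. Let $T=3$ and $f=y^2+a(t)u^4/3$.

First take $a=1$. Uniform convexity gives $I(u,p)-V(p)\ge c\int_0^3|u-u^\star|^4dt$, so the problem is well posed for every $p$. For small $p$, the maximum principle is satisfied with

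$$|u|=|y|^{1/2},\qquad q=\tfrac43u^3 .$$

The state reaches $0$ at time $2|x|^{1/2}$, rests there, and leaves in time to meet $q(3)=\xi$. In particular $y=q=u=0$ on $[1,2]$, and $V_{x\xi}=0$ near $p=0$.

Now change $a$ to $0$ on $[1,2]$. The same extremal remains optimal by convexity, so $V$ is unchanged near $p=0$. But the new problem is ill posed for all small $p$, as fast oscillations on $[1,2]$ show.

(c) The parameter $\xi$ is needed. For each of the costs $f=0$, $f=u^4$ and $f=u^2$, we have $V(x,0)=0$ for all $x$. At $\xi=0$ the first problem is ill posed, the second is well posed but not quadratically, and the third is quadratically well posed. In the second problem $Y(x)=x$, so the exceptional values of $\xi$ in theorem 5(b) cannot be removed.
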